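\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Proposition}[Remark]{Proposition}
\newtheorem{Theorem}[Remark]{Theorem}
\newtheorem{Lemma}[Remark]{Lemma}
\newtheorem{Corollary}[Remark]{Corollary}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dG}{\mathbb{G}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\veps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
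\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\pfof}[1]{\noindent\textbf{Proof of #1: }}
\newcommand{\epf}{\hspace{\stretch{1}}$\Box$\medskip}

\title{Asymmetry estimation for bifurcating autoregressive processes with data missing not at random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an asymmetric bifurcating autoregressive process in which the chance of observing a cell depends, in an unknown way, on her own value and on her mother's. The noise pairs are i.i.d.\ with an unknown smooth exchangeable density and a moment condition, and sisters are dependent in a non-degenerate sense. Apart from a family effect that does not involve their values, the two sisters are selected separately. The selection may be discontinuous in the daughter's value, may vanish, and may change with the history of the colony. Within known classes of mothers, it must be H\"older of order $\alpha>1/4$ in the mother's value, in a Hellinger sense. On the event that the observed tree grows geometrically, we estimate both slopes and the difference of the intercepts at the parametric rate, prove a central limit theorem, and obtain a valid symmetry test. For correlated Gaussian noise, a logistic regression recovers all the parameters. We also show that the dependence between sisters cannot be dropped, that the common level of the intercepts is not identifiable in general, and that the exponent $1/4$ cannot be lowered.
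\end{abstract}

\section{Introduction}

Bifurcating autoregressive (BAR) processes, due to Cowan and Staudte \cite{CS}, describe the transmission of a quantitative trait in a colony of dividing cells. Give the number $1$ to the ancestor and the numbers $2k$, $2k+1$ to the daughters of cell $k$. In the asymmetric model of Guyon \cite{Guy}, the values of the trait satisfy
\begin{equation}\label{bar}
X_{2k}=a+bX_k+\veps_{2k},\qquad X_{2k+1}=c+dX_k+\veps_{2k+1}.
\end{equation}
The two noise terms may be dependent, because sisters share an environment. The model was designed for the experiments of Stewart et al.\ \cite{St} on \emph{Escherichia coli}, in which the two daughters differ by the age of the pole they inherit. The evidence sought for aging is that $(a,b)\neq(c,d)$.

\smallskip

Complete trees are treated in \cite{Guy,BSG}, but experimental genealogies have gaps. Delmas and Marsalle \cite{DM} placed the process on a Galton--Watson tree. De Saporta, G\'egout-Petit and Marsalle \cite{SGM}, whose paper is our starting point, described the observed cells by a two-type Galton--Watson process and proved that least squares is consistent and asymptotically normal. Tests and data analyses followed \cite{SGM12,SGM14}. In these works the loss of a cell is unrelated to her value.

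This is hard to defend. A growth rate is recorded only when the cell is followed through her whole cycle \cite{SGM14}, and a slow cell has more time to be lost. Survivor bias is documented in lineage data \cite{GNPL}, and is a classical obstacle in quantitative genetics \cite{Had}. It also invalidates least squares. Take $a=b=c=d=0$ and standard Gaussian noise, and lose the even daughters whose value is below $-1$. The remaining even daughters have a positive mean whatever their mother's value, so that a symmetric colony appears to age.

\smallskip

We show that asymmetry can be separated from selection without a parametric model for either the selection or the noise. The probability that a daughter is observed is an unknown measurable function of her value. This function depends on her type, on her mother and on the past. We require that each sister's fate not depend on the other's value, and that, within known classes, mothers with close values have close selection functions, with a H\"older exponent $\alpha>1/4$. Our noise assumptions are stronger than those of \cite{SGM}: the pairs are i.i.d., exchangeable, have a smooth density, and are dependent in a non-degenerate way. On the event of geometric growth, we then estimate
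\[
\vt=(a-c,\ b,\ d)^\top
\]
at the rate of \cite{SGM}, with a central limit theorem (Theorem~\ref{thmain}). This is enough to test $(a,b)=(c,d)$. For correlated Gaussian noise we also recover $a$ and $c$ separately (Theorem~\ref{thgauss}). Theorem~\ref{thsharp} shows that the results fail for independent sisters, fail for $\alpha<1/4$, and cannot be extended to $a$ itself when the noise law is unknown.

Two facts drive the proof. First, a pair of true sisters undergoes the same selection as an artificial pair of daughters taken from two similar mothers. The odds that a pair is the true one therefore involve only the dependence between sisters, and the symmetries of these odds reveal $\vt$. Second, a tree grows only if more than half of the daughters are kept. This forces the selections of the two sisters to overlap, and it replaces the usual assumption that observation probabilities are bounded below.

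\smallskip

The closest work outside the BAR literature concerns self-censoring of independent multivariate observations \cite{Br,LMST}, where one outcome serves as an instrument for another, as in \cite{DH}. Li, Miao, Shpitser and Tchetgen Tchetgen \cite{LMST} identify the full law under positivity and completeness conditions, and estimate it through parametric working models. Other approaches solve an integral equation \cite{LMT,Di}. We need none of these ingredients, and our selection need not settle down over time. To our knowledge, no such result was available for BAR processes, even with Gaussian noise.

Several tools are borrowed. Removing a selection factor by conditioning on an unordered pair goes back at least to Liang and Qin \cite{LQ}. Learning dependence by classifying true against shuffled pairs is the idea of contrastive learning \cite{HM}. Our last estimation step combines partialling out \cite{Ro} with sample splitting \cite{Sc}. The exponents $1/4$ and $4\alpha/(4\alpha+1)$, and lower bounds based on random signs, are familiar from the estimation of quadratic functionals and variances \cite{RTLV,SGWH}.

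\smallskip

Section~\ref{secmodel} presents the model. The estimators and the main results are in Section~\ref{secest}. Section~\ref{seclln} describes a generation of observed cells, and Section~\ref{secreg} reduces the problem to a binary regression. Sections~\ref{secpilot} and~\ref{secmat} study the preliminary estimators and the normalizing matrix. The main results are proved in Section~\ref{secproof}.

\section{Joint model}\label{secmodel}

\subsection{Bifurcating autoregressive processes}

As in \cite{SGM}, $\dG_n=\{2^n,\dots,2^{n+1}-1\}$ is generation $n$ and $\dT_n=\dG_0\cup\dots\cup\dG_n$. The process is given by \eqref{bar}, with $\max(|b|,|d|)<1$ and an arbitrary $X_1$. We write $\theta=(a,b,c,d)$.

\begin{description}
\item[(HN)] The pairs $(\veps_{2k},\veps_{2k+1})$ are i.i.d.\ and independent of $X_1$, with a density $g$ such that $g(e_0,e_1)=g(e_1,e_0)$. This density and its marginal $g_0$ are positive and bounded. Their logarithms are of class $C^3$, with derivatives up to order three of at most polynomial growth. The law $g_0$ is centered, and has a finite moment of some order $m\ge1$ such that $|b|^m+|d|^m<1$.
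\end{description}
The dependence between sisters is measured by the symmetric function
\[
L(e_0,e_1)=\log\frac{g(e_0,e_1)}{g_0(e_0)g_0(e_1)} .
\]
\begin{description}
\item[(HD)] For every $\tau\in\dR^2\setminus\{0\}$, neither $L(\cdot+\tau)-L$ nor $\tau\cdot\nabla L$ is constant on a set of positive Lebesgue measure.
\end{description}

\begin{Remark}\label{remHD}\rm
If $L$ is real analytic, a failure of (\textbf{HD}) makes $\tau$ a period of $\nabla L$. So (\textbf{HD}) holds for all correlated Gaussian pairs, for which $\nabla L$ is an invertible linear map. It also holds if $L$ is analytic, is not constant, and $\nabla L\to0$ as $\min(|e_0|,|e_1|)\to\infty$. Indeed, by symmetry, a periodic $\nabla L$ has a period with two non-zero coordinates, and would then vanish. This covers the exchangeable bivariate Student laws.
\end{Remark}

\subsection{Observation process}

Let $\delta_k=1$ if cell $k$ is observed and $\delta_k=0$ otherwise, with $\delta_1=1$. Denote by $\dG_n^*$ and $\dT_n^*$ the observed parts of $\dG_n$ and $\dT_n$, and set $N_n=|\dG_n^*|$. Let $(\cF_n)$ be a filtration such that $\cF_n$ contains $(\delta_k,X_k)_{k\in\dT_n}$. It may also contain an unobserved environment.

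Each mother $k\in\dG_n$ carries an $\cF_n$-measurable probability $p_k$ on $\{0,1\}^2$ and two $\cF_n$-measurable \emph{selection functions} $s_k^0,s_k^1:\dR\to[0,1]$. Given $\cF_n$, the noise pairs of these mothers have density $g$, the vectors $(\chi_k^0,\chi_k^1)$ have law $p_k$, the variables $U_k^0,U_k^1$ are uniform on $[0,1]$, and all of these are independent. We set
\[
\delta_{2k+i}=\delta_k\,\chi_k^i\,\ind{U_k^i\le s_k^i(X_{2k+i})},\qquad i\in\{0,1\}.
\]
The data are the $\delta_k$ and the $\delta_kX_k$. Let $r_k^0$, $r_k^1$ and $r_k^{01}$ be the probabilities under $p_k$ that $\chi^0_k=1$, that $\chi_k^1=1$, and that both hold. Our only assumption on these unknown quantities involves an exponent $\alpha>0$ and a constant $C$.

\begin{description}
\item[(HO)] For $n\ge1$, $\dG_n^*$ is divided into at most $Cn^C$ classes, which are $\cF_n$-measurable and known to the statistician. For all $K\ge1$ and all $k,l$ in the same class with $|X_k|,|X_l|\le K$,
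\[
\sum_{j\in\{0,1,01\}}\Big(\sqrt{r_k^j}-\sqrt{r_l^j}\Big)^2+\sum_{i=0}^1\int_{-K}^K\Big(\sqrt{s_k^i(y)}-\sqrt{s_l^i(y)}\Big)^2dy\le C(nK)^C|X_k-X_l|^{2\alpha}.
\]
\end{description}
The classes may record the type of the mother or the age of her pole. If $p_k$ and $s_k^i$ depend only on the class, then (\textbf{HO}) holds for every $\alpha$, however irregular the $s_k^i$ are and however they vary with time. It holds with $\alpha=1/2$ if $p_k$ and $s_k^i(y)$ are uniformly Lipschitz functions of $X_k$. The same exponent is obtained for lethal thresholds $s_k^i(y)=\ind{y>\phi_i(X_k)}$ with Lipschitz $\phi_i$.

Our results hold on the event of geometric growth
\[
\cS=\Big\{N_n>0\text{ for all }n,\ \liminf_{n\to\infty}N_{n+1}/N_n>1\Big\}.
\]
The observation process of \cite{SGM} is the case $s_k^i\equiv1$, with $p_k$ determined by the parity of $k$. In their supercritical setting, $\cS$ is almost surely the set of non-extinction.

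\begin{Remark}\label{remS}\rm
Let $\mu_k=\dE[\delta_{2k}+\delta_{2k+1}\mid\cF_n]$ for $k\in\dG_n^*$. Hoeffding's inequality gives
\begin{equation}\label{hoef}
\dP\Big(\Big|N_{n+1}-\sum_{k\in\dG_n^*}\mu_k\Big|>N_n^{2/3}\ \Big|\ \cF_n\Big)\le2\exp(-N_n^{1/3}/2).
\end{equation}
Suppose that all $\mu_k\ge\pi>1$. Then any fixed number of generations is complete with positive probability, and \eqref{hoef} shows that $\liminf N_{n+1}/N_n\ge\pi$ with positive probability.
\end{Remark}

\section{Estimation by sister contrasts}\label{secest}

\subsection{Definition of the estimators}

Fix $n\ge3$, and write $N=N_n$, $K=\log n$ and $\cK=[-K,K]^5$. The estimators use generations $n$ and $n+1$, together with independent auxiliary randomization. They take an arbitrary fixed value whenever their definition does not make sense.

\paragraph{True and artificial pairs.} In each class, sort the mothers whose values lie in $[-K,K]$ and cut the list into consecutive triples, leaving out at most two mothers. Keep the triples $t$ whose values have a range $\Delta_t\le N^{-1/2}$. Let $x_t$ be the median of the three values plus a uniform variable on $[0,N^{-3/4}]$. Put the three mothers in a uniformly random order $(k_1,k_2,k_3)$ and form
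\[
Y_t=(X_{2k_1},X_{2k_1+1}),\qquad Y_t'=(X_{2k_2},X_{2k_3+1}).
\]
Draw a fair sign $\xi_t$. Set $V_t=(x_t,Y_t,Y_t')$ if $\xi_t=1$, and $V_t=(x_t,Y_t',Y_t)$ otherwise. The triple is \emph{usable} if these four daughters are observed and $V_t\in\cK$. Finally, a fair coin assigns each triple to one of two samples. Let $\cI_1$ and $\cI_2$ be the sets of usable triples in these samples.

A generic point of $\dR^5$ is written $V=(x,y,y')$, with $y=(y_0,y_1)$ and $y'=(y_0',y_1')$. Its residuals are
\[
e=y-(a+bx,\,c+dx),\qquad e'=y'-(a+bx,\,c+dx).
\]
We shall see that the regression function of $\xi_t$ on $V_t$ is essentially
\begin{equation}\label{defF}
F(V)=\tanh\frac{L(e)-L(e')}2 .
\end{equation}
For a candidate value $u\in\dR^3$ of $\vt$, define
\[
M(x)u=(u_1+u_2x,\ u_3x,\ u_1+u_2x,\ u_3x),\qquad W_u(V)=(y,y')-M(x)u .
\]
Let $J(w_0,w_1,w_0',w_1')=(w_1,w_0,w_1',w_0')$. The map
\[
T_{u,x'}V=\big(x',\ JW_u(V)+M(x')u\big)
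\]
exchanges the sisters and moves the mother to $x'$. It leaves $F$ unchanged when $u=\vt$.

\paragraph{Step 1: regression.} Let $\cH$ be the set of functions on $\cK$ of the form
\[
V\mapsto\tanh\frac{\Lambda(y-xv)-\Lambda(y'-xv)}2,
\]
where $v\in[-1,1]^2$ and $\Lambda$ is a $C^3$ function on $[-2K,2K]^2$ whose derivatives of order $0$ to $3$ are bounded by $n$. Fix a smallest $N^{-3/8}$-net $\cH_0\subset\cH$ for the uniform norm. Let $\wh F$ minimize $\sum_{t\in\cI_1}(\xi_t-f(V_t))^2$ over $f\in\cH_0$.

\paragraph{Step 2: search for the symmetry.} Put $h=N^{-3/16}$ and $\eta=N^{-1/3}$. Let $k_h$ be the uniform density on $[-h,h]^5$, and let $\wh q=\frac2N\sum_{t\in\cI_1}k_h(\cdot-V_t)$. Writing $TV$ for $T_{u,x'}V$, set
\begin{equation}\label{defO}
\wh S(u)=\iint\wh q(V)\,\wh q(TV)\,\ind{V\in\cK,\ TV\in\cK,\ |\wh F(TV)-\wh F(V)|\le\eta}\,dV\,dx'.
\end{equation}
Let $\wt\vt$ maximize $\wh S$ over the grid $\cU=(N^{-1}\mathbb Z^3)\cap([-K,K]\times[-1,1]^2)$.

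\paragraph{Step 3: linear correction.} For $w\in\dR^4$, let $w^\natural=w$ if $w_0\ge w_1$, and $w^\natural=Jw$ otherwise. Divide $\dR^4$ into cubes of side $\ell=(n^3/N)^{1/4}$. Let $\cP$ be the vector space of functions $w\mapsto p(w^\natural)$, where $p$ is a polynomial of degree at most two on each cube. Set
\[
\wh D(V)=-M(x)^\top\nabla_{y,y'}\wh F(V)\in\dR^3 .
\]
Over $t\in\cI_2$, regress each coordinate of $\wh D(V_t)$ by least squares on the space $\{p(W_{\wt\vt}(V_t)):p\in\cP\}$, and call $\Psi_t\in\dR^3$ the residual. With sums over $\cI_2$, define
\[
\Sigma_n=\sum\Psi_t\Psi_t^\top,\qquad\wh\Gamma_n=\sum\big(1-\wh F(V_t)^2\big)\Psi_t\Psi_t^\top,
\]
\[
\wh\vt_n=\wt\vt+\Sigma_n^{-1}\sum\Psi_t\xi_t,\qquad\wh\Omega_n=\Sigma_n^{-1}\wh\Gamma_n\Sigma_n^{-1}.
\]
The construction uses no knowledge of $g$, of the selection, or of $\alpha$.

\subsection{Main results}

\begin{Theorem}\label{thmain}
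Assume \emph{(\textbf{HN})}, \emph{(\textbf{HD})}, and \emph{(\textbf{HO})} with $\alpha>1/4$. Then, almost surely on $\cS$,
\begin{equation}\label{rate}
\|\wh\vt_n-\vt\|^2=O\Big(\frac{\log\log|\dT_n^*|}{|\dT_n^*|}\Big),\qquad\|\wh\Omega_n\|=O\Big(\frac1{|\dT_n^*|}\Big).
\end{equation}
If $\dP(\cS)>0$, then under $\dP(\cdot\mid\cS)$,
\begin{equation}\label{clt}
\wh\Omega_n^{-1/2}(\wh\vt_n-\vt)\ \overset{\mathcal L}{\longrightarrow}\ \mathcal N(0,\mathrm I_3).
\end{equation}
In particular, $\sqrt{|\dT_n^*|}\,(\wh\vt_n-\vt)$ is tight under $\dP(\cdot\mid\cS)$.
\end{Theorem}

The limit theorem is studentized because the selection may keep changing, in which case $|\dT_n^*|\wh\Omega_n$ need not converge. Let $H$ be the matrix of the map $u\mapsto(u_1,u_2-u_3)$.

\begin{Corollary}\label{corwald}
Under the assumptions of Theorem~\ref{thmain}, with $\dP(\cS)>0$, consider the statistic
\[
(H\wh\vt_n)^\top(H\wh\Omega_nH^\top)^{-1}H\wh\vt_n .
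\]
If $(a,b)=(c,d)$, it converges in law to $\chi^2(2)$ under $\dP(\cdot\mid\cS)$. Otherwise it tends to infinity almost surely on $\cS$.
\end{Corollary}

For Gaussian noise with variance $\sigma^2$ and correlation $\varrho$, the three steps can be replaced by an ordinary logistic regression. Let $Z(V)=z(x,y)-z(x,y')$, where
\[
z(x,y)=\big(y_0y_1,\ \tfrac12(y_0^2+y_1^2),\ y_0,\ xy_0,\ y_1,\ xy_1\big).
\]
Since $L(e)=\frac{\varrho}{\sigma^2(1-\varrho^2)}\big(e_0e_1-\frac\varrho2(e_0^2+e_1^2)\big)+\text{constant}$, we have $L(e)-L(e')=\beta\cdot Z(V)$ with
\begin{equation}\label{beta}
\beta=\frac{\varrho}{\sigma^2(1-\varrho^2)}\big(1,\ -\varrho,\ \varrho a-c,\ \varrho b-d,\ \varrho c-a,\ \varrho d-b\big).
\end{equation}
For $0<|\varrho|<1$, this map has a smooth inverse: $\beta_1$ and $\beta_2$ give $\varrho$ and $\sigma^2$, and two invertible linear systems give $\theta$. Let $\wh\beta_n$ minimize $\sum\log(1+\exp(-\xi_t\beta'\cdot Z(V_t)))$ in $\beta'$, the sum being over all usable triples. Estimate $(\theta,\sigma^2,\varrho)$ by inverting \eqref{beta} at $\wh\beta_n$. Estimate its covariance matrix by the inverse observed information and the delta method.

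\begin{Theorem}\label{thgauss}
Assume \emph{(\textbf{HN})} with a Gaussian density $g$ and $\varrho\ne0$, and \emph{(\textbf{HO})} with $\alpha>1/4$. Then \eqref{rate} and \eqref{clt} hold, in dimension six, for these estimators of $(a,b,c,d,\sigma^2,\varrho)$ and of the covariance matrix.
\end{Theorem}

The last result marks the limits of what can be estimated.

\begin{Theorem}\label{thsharp}
In each statement below, $X_1=0$ and $\dP(\cS)>0$ in all the models considered.
\begin{enumerate}
\item[(i)] Let $g=g_0\otimes g_0$ satisfy \emph{(\textbf{HN})}. For each $\theta$ in a neighborhood of $0$ there is an observation process satisfying \emph{(\textbf{HO})} with $\alpha=1$, such that the law of the data does not depend on $\theta$.
\item[(ii)] There are two models satisfying \emph{(\textbf{HN})}, \emph{(\textbf{HD})}, and \emph{(\textbf{HO})} for every $\alpha$, which give the same law to the data but have different values of $a$.
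\item[(iii)] Let $0<\alpha<1/4$ and $\gamma>4\alpha/(4\alpha+1)$. Let the noise be Gaussian with $\sigma=1$ and a known $\varrho\neq0$, and let $b=c=d=0$. There are observation processes satisfying \emph{(\textbf{HO})} with exponent $\alpha$, one for each $a\in[0,1)$, with the following property. No estimators $\wh a_n$ based on the data up to generation $n+1$ satisfy, for every $a$,
\[
|\wh a_n-a|=O(|\dT_n^*|^{-\gamma})\quad\text{almost surely on }\cS .
\]
\end{enumerate}
\end{Theorem}

Since $4\alpha/(4\alpha+1)<1/2$ in (iii), no estimator can satisfy \eqref{rate} throughout the model when $\alpha<1/4$. The case $\alpha=1/4$ is left open. We make no claim about the efficiency of our estimators or their behavior on small trees.

\section{Laws of large numbers}\label{seclln}

The observed process need not be ergodic. The following one-sided bounds are all that we need. We use L\'evy's conditional Borel--Cantelli lemma: if $A_n\in\cF_{n+1}$, then almost surely on $\{\sum\dP(A_n\mid\cF_n)<\infty\}$ only finitely many $A_n$ occur.

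\begin{Lemma}\label{lemconf}
Assume \emph{(\textbf{HN})}. Almost surely on $\cS$, there are $\kappa,C>0$ such that, for all large $n$:
\begin{enumerate}
\item[(i)] $e^{\kappa n}\le N\le2^n$ and $|\dT_n^*|\le CN$;
\item[(ii)] $\sum_{k\in\dG_n^*}|X_k|^m\le CN$;
\item[(iii)] any interval of length $N^{-3/4}$ contains at most $CN^{1/4}$ of the values $X_k\in[-K,K]$, $k\in\dG_n^*$;
\item[(iv)] at least $\kappa N$ mothers $k\in\dG_n^*$ satisfy $|X_k|\le C$ and $\mu_k\ge1+\kappa$.
\end{enumerate}
\end{Lemma}

\pf Point (i) follows from the definition of $\cS$. For (ii), choose $\lambda$ with $|b|^m+|d|^m<\lambda<1$. Then
\[
|X_{2k}|^m+|X_{2k+1}|^m\le\lambda|X_k|^m+C(1+|\veps_{2k}|^m+|\veps_{2k+1}|^m).
\]
Summing over $k\in\dT_{n-1}^*$ gives
\[
(1-\lambda)\sum_{k\in\dT_n^*}|X_k|^m\le|X_1|^m+C\sum_{k\in\dT_{n-1}^*}(1+|\veps_{2k}|^m+|\veps_{2k+1}|^m).
\]
The indicator $\delta_k$ is determined before the pair $(\veps_{2k},\veps_{2k+1})$ is drawn. By optional skipping, the pairs attached to the successive observed mothers obey the strong law of large numbers. So the right-hand side is $O(|\dT_n^*|)$.

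For (iii), cover $[-K,K]$ by $O(KN_{n-1}^{3/4})$ intervals of length $N_{n-1}^{-3/4}$. Count the daughters of $\dG_{n-1}^*$ of a given type, observed or not, that fall in one of them. Given $\cF_{n-1}$, this count is a sum of independent Bernoulli variables, with total mean at most $\|g_0\|_\infty N_{n-1}^{1/4}$. It exceeds $CN_{n-1}^{1/4}$ with probability at most $\exp(-N_{n-1}^{1/4})$ if $C$ is large. A union bound and the Borel--Cantelli lemma give (iii), since eventually $N\ge N_{n-1}$.

Finally, \eqref{hoef} shows that the average of the $\mu_k$ is eventually at least $1+2\kappa$, for some $\kappa>0$. As $\mu_k\le2$, at least $\kappa N$ of them are at least $1+\kappa$. Together with (ii), this gives (iv) after decreasing $\kappa$.\epf

\paragraph{Conventions.} From now until the end of Section~\ref{secpfgauss}, the assumptions of Theorem~\ref{thmain} are in force. We fix an outcome in $\cS$ for which Lemma~\ref{lemconf} holds, and work under the conditional law given $\cF_n$, with $n$ large. The constants $C$, $\kappa>0$ may depend on this outcome and change from line to line, but do not depend on $n$. By Lemma~\ref{lemconf}(i), powers of $n$ and of $\exp(K^C)$ are $N^{o(1)}$. \emph{With high probability} (w.h.p.) means with probability $1-O(n^{-2})$. In particular, a non-negative variable is w.h.p.\ at most $n^2$ times its mean.

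The ranges of consecutive triples in a class do not overlap, so that
\begin{equation}\label{sumD}
\sum_t\Delta_t\le CKn^C=N^{o(1)}.
\end{equation}
This bound also holds before the wide triples are discarded. Hence only $o(N)$ mothers with values in $[-K,K]$ are left out.

\section{Regression approach}\label{secreg}

\subsection{Elimination of the selection}

The outcome of a triple $t$ is $(V_t,\xi_t)$ if it is usable, and a cemetery point otherwise. These outcomes are independent. Let $j_t$ be the density of $x_t$, and let a bar denote the average over the three mothers of $t$. In the \emph{ideal model}, the outcomes are independent and have on $\cK\times\{-1,1\}$ the sub-densities
\begin{equation}\label{ideal}
q_t(x,y,y',1)=\tfrac12\,j_t(x)\ \bar r^{01}\bar r^0\bar r^1\ \bar s^0(y_0)\bar s^1(y_1)\bar s^0(y_0')\bar s^1(y_1')\ g(e)g_0(e_0')g_0(e_1')
\end{equation}
and $q_t(x,y,y',-1)=q_t(x,y',y,1)$. The selection factors are symmetric in $y$ and $y'$. So in the ideal model the odds of $\xi_t=1$ are $\exp(L(e)-L(e'))$, that is,
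\[
\dE[\xi_t\mid V_t]=F(V_t).
\]

\begin{Proposition}\label{proptv}
The total variation distance between the true and the ideal joint laws of the outcomes is $O(N^{-\kappa})$.
\end{Proposition}

\pf Fix $t$, and take $\xi_t=1$, the other sign being symmetric. The true density is obtained from \eqref{ideal} in three operations:
\begin{itemize}
\item replace each of the seven selection factors by that of the mother who plays the corresponding role;
\item replace $x$ by the value of the corresponding mother in each of the factors $g$, $g_0$, $g_0$;
\item average over the six orders of the mothers.
\end{itemize}
By (\textbf{HN}), the second operation multiplies each term by $1+O(K^C(\Delta_t+N^{-3/4}))$.

Write the $i$-th selection factor of mother $k$ as $\lambda_i^k=\bar\lambda_i(1+v_i^k)$, with $v_i^k=0$ where $\bar\lambda_i=0$. Then $|v_i^k|\le2$, and $v_i^k$ sums to zero over the triple. When we expand the product and average over the orders, the linear terms therefore cancel. With $v_i=\max_k|v_i^k|$, the ratio of the true density to $q_t$ is
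\[
1+O\Big(\sum_{i<i'}v_iv_{i'}+K^C(\Delta_t+N^{-3/4})\Big).
\]
Since $\lambda_i^k\le3\bar\lambda_i$, we have
\[
\bar\lambda_iv_i^2\le C\max_{k,l}\Big(\sqrt{\lambda_i^k}-\sqrt{\lambda_i^l}\Big)^2 .
\]
No two of the seven factors depend on the same variable, and $g$ and $g_0$ are bounded. Hence (\textbf{HO}) gives $\int v_i^2v_{i'}^2q_t\le N^{o(1)}\Delta_t^{4\alpha}$ for $i\neq i'$. The contribution of the usable outcomes to the $\chi^2$ divergence from the ideal law is thus at most
\[
\epsilon_t=N^{o(1)}(\Delta_t^{4\alpha}+\Delta_t^2+N^{-3/2}).
\]
By the Cauchy--Schwarz inequality, the two probabilities of the cemetery point differ by at most $\sqrt{\epsilon_t}$. The ideal one is at least
\[
\inf_{|x|\le K}\dP(|a+bx+\veps_2|>K)\ge\exp(-CK^C)=N^{-o(1)},
\]
where $\veps_2$ has density $g_0$. So the full divergence is at most $N^{o(1)}\epsilon_t$. As $4\alpha>1$ and $\Delta_t\le N^{-1/2}$, \eqref{sumD} gives $\sum_t\epsilon_t=O(N^{-\kappa})$. The result follows because $1+\chi^2$ is multiplicative over independent components.\epf

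We work in the ideal model from now on.

\subsection{Overlap}

Let $q=N^{-1}\sum_t\sum_{\xi}q_t(\cdot,\xi)$, extended by zero outside $\cK$. It has mass at most one, and each of the two samples has intensity $Nq/2$. We often use the coordinates $(x,w)$ with $w=W_\vt(V)$, which preserve Lebesgue measure. Note that $w=(e,e')+(c,c,c,c)$.

\begin{Lemma}\label{lemq}
\begin{enumerate}
\item[(i)] $q(V)\le C\varphi(x)$ for a function $\varphi\le C$ with $\int\varphi\le1$.
\item[(ii)] The measures $q$ are tight as $n\to\infty$.
\item[(iii)] There is a function $0\le q_*\le q$, supported in a fixed cube $\cK_0$, such that $\int q_*\ge\kappa$ and $q_*(x,w)=q_*(x,Jw)$.
\end{enumerate}
\end{Lemma}

\pf Take $\varphi=N^{-1}\sum_tj_t$. It is bounded by Lemma~\ref{lemconf}(iii) and tight by Lemma~\ref{lemconf}(ii). Moreover, $q$ is at most $\varphi(x)$ times a fixed bounded probability density of $(e,e')$. This proves (i) and (ii).

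At least $\kappa N$ triples contain a mother $k$ as in Lemma~\ref{lemconf}(iv). Choose one in each of them. We have $r_k^0A_0+r_k^1A_1=\mu_k\ge1+\kappa$, where
\[
A_0=\int s_k^0(a+bX_k+z)g_0(z)\,dz,\qquad A_1=\int s_k^1(c+dX_k+z)g_0(z)\,dz .
\]
All four numbers lie in $[0,1]$. Hence $r_k^0+r_k^1\ge1+\kappa$, which gives $r_k^0,r_k^1,r_k^{01}\ge\kappa$. Likewise $A_0+A_1\ge1+\kappa$.

Translations are continuous in $L^1$. So replacing $X_k$ by any $x$ in the support of $j_t$ changes $A_0$ and $A_1$ by $o(1)$, uniformly. Since $\min(s,s')\ge s+s'-1$ on $[0,1]^2$, the function
\[
f_t(x,z)=\ind{|z|\le R}\,g_0(z)\min\big(s_k^0(a+bx+z),\ s_k^1(c+dx+z)\big)
\]
satisfies $\int f_t(x,z)\,dz\ge\kappa/2$ for a large fixed $R$. Each barred factor in \eqref{ideal} is at least a third of the factor of $k$, and $L$ is bounded on $[-R,R]^2$. We can therefore take, with a small $\kappa'>0$ and a sum over the chosen triples,
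\[
q_*=\frac{\kappa'}N\sum_tj_t(x)f_t(x,e_0)f_t(x,e_1)f_t(x,e_0')f_t(x,e_1').
\]
\epf

\subsection{Identification}

By \eqref{defF}, $F=\Phi\circ W_\vt$ for a fixed $C^3$ function $\Phi$ on $\dR^4$, and $\Phi\circ J=\Phi$. Put $B(x,x')=JM(x')-M(x)$. The definition of $T_{u,x'}$ gives
\begin{equation}\label{FT}
F(T_{u,x'}V)=\Phi\big(w+B(x,x')(u-\vt)\big).
\end{equation}
The map $(V,x')\mapsto(T_{u,x'}V,x)$ is an affine involution of $\dR^6$, so it preserves Lebesgue measure.

\begin{Lemma}\label{lemsep}
Let $v\in\dR^3\setminus\{0\}$. For almost every $(x,x',w)$,
\[
\Phi(w+B(x,x')v)\ne\Phi(w)\qquad\text{and}\qquad\nabla\Phi(w)\cdot B(x,x')v\ne0 .
\]
\end{Lemma}

\pf We have $B(x,x')v=(\tau,\tau)$ with $\tau=(v_3x'-v_1-v_2x,\ v_1+v_2x'-v_3x)$, and $\tau\ne0$ for almost every $(x,x')$. Equality in the first relation means that $L(\cdot+\tau)-L$ takes the same value at $e$ and at $e'$. Equality in the second means the same for $\tau\cdot\nabla L$. By (\textbf{HD}) and Fubini's theorem, both happen on null sets only.\epf

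\section{Convergence of the preliminary estimators}\label{secpilot}

\subsection{The regression function}

Set $G=\wh F-F$. By (\textbf{HN}), $F\in\cH$ for large $n$. So the first and second derivatives of $G$ are $O(n^2)$ on $\cK$.

\begin{Lemma}\label{lemG}
With high probability,
\[
\int G^2q\le N^{-3/4+o(1)},\qquad\int\|\nabla G\|\,q\le N^{-3/16+o(1)} .
\]
Moreover, w.h.p., $\sum_{t\in\cI_2}|G(V_t)|\le N^{5/8+o(1)}$ and $\sum_{t\in\cI_2}\|\nabla G(V_t)\|\le N^{13/16+o(1)}$.
\end{Lemma}

\pf Put $\epsilon=N^{-3/8}$. The unit ball of $C^3([0,1]^2)$ has uniform $\epsilon$-entropy $O(\epsilon^{-2/3})$ \cite[Theorem 2.7.1]{VW}. After rescaling and discretizing $v$, we get $\log|\cH_0|\le N^{1/4+o(1)}$.

For $f\in\cH_0$, consider the independent variables
\[
E_t(f)=\ind{t\in\cI_1}\big((\xi_t-f(V_t))^2-(\xi_t-F(V_t))^2\big).
\]
They are bounded by $4$. Their means add up to $\frac N2\int(f-F)^2q$, and their second moments add up to at most $16$ times this quantity. Bernstein's inequality and a union bound show that, w.h.p., for all $f\in\cH_0$,
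\[
\Big|\sum_tE_t(f)-\frac N2\int(f-F)^2q\Big|\le\frac N4\int(f-F)^2q+C(\log|\cH_0|+n).
\]
Comparing $\wh F$ with an element of $\cH_0$ within $\epsilon$ of $F$ gives the first bound.

The density $q$ has no pointwise lower bound, so we control the gradient through level sets. Fix a coordinate $i$, and numbers $s>0$ and $0<z\le Cn^2$. Cut each segment of $\cK$ parallel to axis $i$ into $O(Kn^2/z)$ pieces, on each of which $\partial_iG$ varies by at most $z/2$. If a piece contains a point where $|\partial_iG|\ge z$, then $G$ is monotone on it, with slope at least $z/2$ in absolute value. So $\{|G|\le s\}$ has length at most $4s/z$ in that piece. As $q\le C$, we obtain
\[
\int\ind{|\partial_iG|\ge z}\,q\le N^{o(1)}\Big(\frac{\epsilon^2}{s^2}+\frac s{z^2}\Big).
\]
The choice $s=(\epsilon z)^{2/3}$ gives $N^{o(1)}\epsilon^{2/3}z^{-4/3}$. We integrate this over $z\ge\sqrt\epsilon$, and use the bound $1$ for smaller $z$. This yields $\int|\partial_iG|\,q\le N^{o(1)}\sqrt\epsilon$.

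Finally, condition on the coins and on the first sample. The last two sums have conditional means at most $N\int|G|q$ and $N\int\|\nabla G\|q$, and Markov's inequality applies.\epf

\subsection{The symmetry}

\begin{Proposition}\label{proppilot}
With high probability, $\|\wt\vt-\vt\|\le C\eta$.
\end{Proposition}

\pf Let $q_h=q*k_h$. Define $S_s(u)$ as in \eqref{defO}, with $(\wh q,\wh F,\eta)$ replaced by $(q_h,F,s)$.

\smallskip\noindent\emph{Reduction to $S_s$.} We have $\dE\wh q=q_h$ and $\dE\|\wh q-q_h\|_2^2\le C/(Nh^5)=CN^{-1/16}$, while $\|q_h\|_2\le C$. By the Cauchy--Schwarz inequality and the involution, replacing $\wh q$ by $q_h$ in \eqref{defO} costs at most
\[
2K\|\wh q-q_h\|_2(\|\wh q\|_2+\|q_h\|_2),
\]
which is $o(1)$ w.h.p. Next, Taylor's formula in the convex set $\cK$ and Lemma~\ref{lemG} give
\[
\int_\cK|G|\,q_h\le\int\big(|G|+Ch\|\nabla G\|+Cn^2h^2\big)q\le N^{-3/8+o(1)} .
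\]
So $\{V\in\cK:|G(V)|>\eta/4\}$ has $q_h$-mass at most $N^{-1/24+o(1)}$. Since $q_h\le C$ and $|x'|\le K$, the points for which $V$ or $TV$ lies in this set contribute $o(1)$. Thus, w.h.p.\ and uniformly in $u$,
\begin{equation}\label{sandwich}
S_{\eta/2}(u)-o(1)\le\wh S(u)\le S_{2\eta}(u)+o(1).
\end{equation}

\smallskip\noindent\emph{Lower bound near $\vt$.} Let $q_{*h}=q_**k_h$, and let $Q_*$ and $Q_{*h}$ be the $w$-marginals of $q_*$ and $q_{*h}$. Let $k^\circ$ be the uniform density on $[-h/2,h/2]^4$. As $|b|,|d|\le1$, the image of $k_h$ under the linear part of $W_\vt$ has a density at least $k^\circ/32$. Hence $Q_{*h}\ge(Q_**k^\circ)/32$. The function $Q_**k^\circ$ is $J$-invariant and has mass at least $\kappa$ on a fixed compact set. By the Cauchy--Schwarz inequality,
\[
\iint q_{*h}(V)\,q_{*h}(T_{\vt,x'}V)\,dV\,dx'=\int Q_{*h}(w)Q_{*h}(Jw)\,dw\ge\kappa .
\]
The first integral lives on a fixed compact set. On that set, replacing $\vt$ by a nearest point $u^\circ\in\cU$ moves $TV$ by $O(1/N)$. The function $q_{*h}$ is $(C/h)$-Lipschitz, and $|F(T_{u^\circ,x'}V)-F(V)|=O(1/N)$ by \eqref{FT}. Therefore $S_{\eta/2}(u^\circ)\ge\kappa-o(1)$.

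\smallskip\noindent\emph{Upper bound away from $\vt$.} We claim that $S_{2\eta}(u_n)\to0$ along any sequence $u_n\in\cU$, or subsequence, such that $\|u_n-\vt\|/\eta\to\infty$.

By Lemma~\ref{lemq}(i), $\int q_h(T_{u,x'}V)\,dx'\le C$. So the region $\|V\|>R$ contributes at most $C\int_{\|V\|>R}q_h$. By the involution, the same is true of the region $\|TV\|>R$. These terms are uniformly small for large $R$, by Lemma~\ref{lemq}(ii). The rest of the integral is at most $C$ times the Lebesgue measure of
\[
\big\{(V,x'):\ \|V\|\le R,\ \|TV\|\le R,\ |F(TV)-F(V)|\le2\eta\big\}.
\]
This set is empty if the first coordinate of $u_n$ exceeds $4R$ in absolute value. After extraction, we may thus assume that $u_n\to u$ and $(u_n-\vt)/\|u_n-\vt\|\to v$. By \eqref{FT} and Lemma~\ref{lemsep}, $|F(TV)-F(V)|/\eta\to\infty$ almost everywhere. Here we use the first assertion of the lemma if $u\ne\vt$, and the second if $u=\vt$. Dominated convergence proves the claim.

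It follows that there is a constant $C$ such that, for large $n$, $S_{2\eta}(u)\le\kappa/2$ for all $u\in\cU$ with $\|u-\vt\|>C\eta$. By \eqref{sandwich}, such a point cannot maximize $\wh S$.\epf

\section{Asymptotic behavior of the normalizing matrix}\label{secmat}

Let $D(V)=-M(x)^\top\nabla\Phi(W_\vt(V))$. This is $\wh D$ with $F$ in place of $\wh F$. By Lemma~\ref{lemG}, w.h.p.,
\begin{equation}\label{DD}
\sum_{t\in\cI_2}\|\wh D(V_t)-D(V_t)\|\le N^{13/16+o(1)} .
\end{equation}

\begin{Proposition}\label{propSigma}
With high probability, $\max_t\|\Psi_t\|\le N^{o(1)}$ and $\Sigma_n\ge\kappa N\,\mathrm I_3$.
\end{Proposition}

\pf For each $u\in\cU$, the image of $q$ under $W_u$ has a bounded density, by Lemma~\ref{lemq}(i). So the number of $t\in\cI_2$ for which $W_u(V_t)^\natural$ falls in a given cube has mean at most $CN\ell^4=Cn^3$. By Chernoff's bound, it exceeds a larger multiple of $n^3$ with probability at most $e^{-n^3}$. There are at most $N^6\le2^{6n}$ relevant choices of $u$ and of the cube. So w.h.p.\ all these numbers are $O(n^3)$. The regression is carried out cube by cube, and a projection does not increase the Euclidean norm. Hence $\|\Psi_t\|\le Cn^{3/2}\sup_\cK\|\wh D\|=N^{o(1)}$.

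We prove the lower bound in three steps. Write $\langle z\rangle=\min(1,|z|)$, and let $v$ be any unit vector.

\smallskip\noindent\emph{At the true parameter.} We show that, for every measurable $\psi$ with $\psi\circ J=\psi$ almost everywhere,
\begin{equation}\label{info}
\int_{\cK_0}\langle v\cdot D-\psi\circ W_\vt\rangle\,q\ge\kappa .
\end{equation}
Consider the measure $\nu=q_*(x,w)q_*(x',w)\,dx\,dx'\,dw$. It has a bounded density and a fixed compact support. By the Cauchy--Schwarz inequality, its mass is at least $\kappa$. Since $\nabla\Phi(Jw)=J\nabla\Phi(w)$,
\[
v\cdot D(x,w)-v\cdot D(x',Jw)=\nabla\Phi(w)\cdot B(x,x')v .
\]
By Lemma~\ref{lemsep} and the compactness of the unit sphere, the part of a fixed compact set where the right-hand side lies in $[-s,s]$ has a Lebesgue measure that tends to $0$ with $s$, uniformly in $v$. Hence $\int\langle\nabla\Phi\cdot Bv\rangle\,d\nu\ge\kappa$.

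On the other hand, the triangle inequality bounds this integral by
\[
\int\langle v\cdot D(x,w)-\psi(w)\rangle\,d\nu+\int\langle v\cdot D(x',Jw)-\psi(Jw)\rangle\,d\nu .
\]
Each term is at most $C$ times the left-hand side of \eqref{info}, because $q_*$ is bounded, compactly supported and $J$-invariant. This proves \eqref{info}.

\smallskip\noindent\emph{At a nearby parameter.} Let $u\in\cU$ with $\|u-\vt\|\le C\eta$, and let $p\in\cP$. Truncate $p$ at $\pm\sup_{\cK_0}\|D\|$, and call the result $\psi$. This does not increase $|v\cdot D-p\circ W_u|$ on $\cK_0$.

On a segment of bounded length parallel to an axis, $\psi$ consists of $O(1/\ell)$ truncated quadratic pieces, so its total variation is $O(1/\ell)$. Therefore the integral of $|\psi(w+z)-\psi(w)|$ over a fixed compact set is $O(\|z\|/\ell)$. We apply this with $z=-M(x)(u-\vt)$. Since $q\le C$ and $\eta/\ell\to0$, \eqref{info} gives, uniformly in $u$, $v$ and $p$,
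\begin{equation}\label{info2}
\int_{\cK_0}\langle v\cdot D-p\circ W_u\rangle\,q\ge\kappa/2 .
\end{equation}

\smallskip\noindent\emph{On the sample.} For fixed $u$, the functions $f=v\cdot D-p\circ W_u$ on $\cK_0$ lie in a vector space of dimension $O(\ell^{-4})=O(N/n^3)$. So the sets $\{f>s\}$ form a Vapnik--Chervonenkis class whose dimension is of the same order. Moreover, $\langle f\rangle=\int_0^1(\ind{f>s}+\ind{-f>s})\,ds$. Symmetrization and Sauer's lemma, which require only independence, give
\[
\dE\sup_f\Big|\sum_{t\in\cI_2,\ V_t\in\cK_0}\langle f(V_t)\rangle-\frac N2\int_{\cK_0}\langle f\rangle\,q\Big|\le C\sqrt{N\cdot\frac N{n^3}\cdot\log N}=O(N/n).
\]
By the bounded differences inequality, the supremum exceeds $N/\sqrt n$ with probability at most $e^{-\kappa N/n}$. This allows a union bound over $u\in\cU$.

We can now take $u=\wt\vt$, by Proposition~\ref{proppilot}. From \eqref{info2} and \eqref{DD} we get, w.h.p.\ and for all $v$ and $p$,
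\[
\sum_{t\in\cI_2}\big|v\cdot\wh D(V_t)-p(W_{\wt\vt}(V_t))\big|\ge\kappa N .
\]
By the Cauchy--Schwarz inequality, the corresponding sum of squares is at least $\kappa^2N$. Its minimum over $p\in\cP$ is $v^\top\Sigma_nv$.\epf

\section{Proof of the main results}\label{secproof}

\subsection{Strong consistency and asymptotic normality}\label{secpfmain}

\pfof{Theorem~\ref{thmain}} We work on the high-probability events of Sections~\ref{secpilot} and~\ref{secmat}. All sums are over $\cI_2$. The derivatives of $\Phi$ up to order three are $N^{o(1)}$ on $[-CK,CK]^4$. Taylor's formula gives
\[
F(V_t)=\Phi(W_{\wt\vt}(V_t))+D(V_t)\cdot(\vt-\wt\vt)+O(N^{o(1)}\eta^2).
\]
Since $\Phi(w)=\Phi(w^\natural)$, the first term on the right equals $p(W_{\wt\vt}(V_t))+O(N^{o(1)}\ell^3)$ for some $p\in\cP$. By construction,
\[
\sum\Psi_t\,p(W_{\wt\vt}(V_t))=0,\qquad\sum\Psi_t\wh D(V_t)^\top=\Sigma_n .
\]
We obtain the main decomposition
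\begin{equation}\label{decomp}
\Sigma_n(\wh\vt_n-\vt)=\sum\Psi_t\big(\xi_t-F(V_t)\big)+R_n,
\end{equation}
where, by \eqref{DD} and Propositions~\ref{proppilot} and~\ref{propSigma},
\[
\|R_n\|\le N^{o(1)}\big(N^{13/16}\eta+N\eta^2+N\ell^3\big)=N^{23/48+o(1)} .
\]

Condition on everything except the signs $\xi_t$, $t\in\cI_2$. This fixes the $\Psi_t$, $\Sigma_n$, $\wh\Gamma_n$ and $\wh\Omega_n$. The variables $\xi_t-F(V_t)$ are then independent, centered and bounded, and the sum in \eqref{decomp} has covariance matrix
\[
\Gamma_n=\sum(1-F(V_t)^2)\Psi_t\Psi_t^\top .
\]
We have $\sum\Sigma_n^{-1}\Psi_t\Psi_t^\top\Sigma_n^{-1}=\Sigma_n^{-1}$ and $\|\Sigma_n^{-1}\|\le C/N$. Also $\wh\Gamma_n\le\Sigma_n$. Hoeffding's inequality therefore shows that, w.h.p.,
\begin{equation}\label{condrate}
\|\wh\vt_n-\vt\|^2\le C\frac{\log n}N,\qquad\|\wh\Omega_n\|\le\frac CN .
\end{equation}

On $\cK$ we have $1-F^2\ge\exp(-CK^C)$, so that $\Gamma_n\ge N^{1-o(1)}\mathrm I_3$. By Lemma~\ref{lemG}, $\|\wh\Gamma_n-\Gamma_n\|\le N^{5/8+o(1)}$. Put $A_n=\wh\Omega_n^{-1/2}\Sigma_n^{-1}$. Then $A_n\wh\Gamma_nA_n^\top=\mathrm I_3$, whence $\|A_n\|\le N^{-1/2+o(1)}$. It follows that
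\[
A_n\Gamma_nA_n^\top\to\mathrm I_3,\qquad\max_t\|A_n\Psi_t\|\to0,\qquad A_nR_n\to0 .
\]
Lindeberg's theorem applied to \eqref{decomp} shows that $Y_n=\wh\Omega_n^{-1/2}(\wh\vt_n-\vt)$ converges in law to $Y\sim\mathcal N(0,\mathrm I_3)$.

By Proposition~\ref{proptv}, this convergence and \eqref{condrate} also hold in the true model, conditionally on $\cF_n$, for almost every outcome in $\cS$. It remains to remove the conditioning. We may add to $\cF_{n+1}$ the auxiliary randomization used at step $n$. Apply the conditional Borel--Cantelli lemma to the failure of \eqref{condrate}, for each integer $C$. With Lemma~\ref{lemconf}(i), this gives \eqref{rate}. Finally, $\dP(\cS\mid\cF_n)\to\mathbf 1_\cS$ almost surely and in $L^1$. So for any bounded continuous $f$,
\[
\dE[f(Y_n)\mathbf 1_\cS]=\dE\big[\dE[f(Y_n)\mid\cF_n]\,\dP(\cS\mid\cF_n)\big]+o(1)\longrightarrow\dP(\cS)\,\dE f(Y).
\]
This is \eqref{clt}.\epf

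\pfof{Corollary~\ref{corwald}} The same argument with $A_n=(H\wh\Omega_nH^\top)^{-1/2}H\Sigma_n^{-1}$ shows that $(H\wh\Omega_nH^\top)^{-1/2}H(\wh\vt_n-\vt)$ tends to $\mathcal N(0,\mathrm I_2)$. The symmetry hypothesis is $H\vt=0$. If $H\vt\ne0$, the statistic is eventually at least $\kappa|\dT_n^*|$, by \eqref{rate}.\epf

\subsection{Gaussian noise}\label{secpfgauss}

\pfof{Theorem~\ref{thgauss}} In the ideal model, $\xi_t=1$ with conditional probability $\pi_t=(1+e^{-\beta\cdot Z_t})^{-1}$, where $Z_t=Z(V_t)$ and $\|Z_t\|\le CK^2$. The score and the information matrix are
\[
U_n=\sum(\ind{\xi_t=1}-\pi_t)Z_t,\qquad I_n=\sum\pi_t(1-\pi_t)Z_tZ_t^\top .
\]
For a unit vector $v$, the polynomial $v\cdot Z$ is not zero. Since $q$ is bounded and has mass at least $\kappa$ on $\cK_0$, compactness gives $\int_{\cK_0}(v\cdot Z)^2q\ge\kappa$ uniformly in $v$. Apply Hoeffding's inequality to the entries of $\sum\ind{V_t\in\cK_0}Z_tZ_t^\top$. Since $\pi_t(1-\pi_t)$ is bounded below on $\cK_0$, we get, w.h.p.,
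\[
\kappa N\,\mathrm I_6\le I_n\le N^{1+o(1)}\mathrm I_6 .
\]
Given the $V_t$, the vector $I_n^{-1/2}U_n$ has identity covariance and independent summands of size $N^{-1/2+o(1)}$. So it is asymptotically standard normal, and it is $O(\sqrt{\log n})$ w.h.p.\ by Bernstein's inequality.

The log-likelihood is strictly concave, and its third derivatives are at most $N^{1+o(1)}$. Let $\beta^*=\beta+I_n^{-1}U_n$. On the sphere $\|\beta'-\beta^*\|=N^{-3/4}$, its gradient is $-I_n(\beta'-\beta^*)+O(N^{o(1)})$, which points inwards. Hence, w.h.p.,
\[
\wh\beta_n-\beta=I_n^{-1}U_n+O(N^{-3/4}).
\]
The observed information is $I_n+O(N^{1/2+o(1)})$. The Jacobian of the inverse of \eqref{beta} is invertible, and is estimated within $N^{-1/2+o(1)}$. These errors are negligible after studentization, so the delta method gives the analogues of \eqref{condrate} and of the conditional limit theorem. We remove the conditioning as in Section~\ref{secpfmain}.\epf

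\subsection{Impossibility results}

In all the constructions, $\chi_k^0=\chi_k^1=1$ and there is a single class. The law of the observed part of a family is determined by three sub-densities: that of an observed even daughter, that of an observed odd daughter, and that of an observed pair. Growth has positive probability by Remark~\ref{remS}.

\medskip

\pfof{Theorem~\ref{thsharp}(i)} Choose $R$ such that $s=\frac34\mathbf 1_{[-R,R]}$ satisfies $2\int sg_0>1$. Set
\[
s_k^0(y)=s(y)\frac{g_0(y)}{g_0(y-a-bX_k)},\qquad s_k^1(y)=s(y)\frac{g_0(y)}{g_0(y-c-dX_k)} .
\]
All observed values lie in $[-R,R]$. For small $\theta$, these functions are therefore at most $1$, and their square roots are Lipschitz in $X_k$. The three sub-densities are $sg_0$, $sg_0$ and $sg_0\otimes sg_0$, whatever $\theta$ is.\epf

\pfof{Theorem~\ref{thsharp}(ii)} Let $b=d=0$, let $g_0$ be standard Gaussian, and let $\psi=\frac12\tanh$. The functions $1$, $\psi$ and $y$ are linearly independent. So there is a smooth compactly supported $f$ with $|f|\le1/4$ such that
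\[
\int fg_0=\int f\psi g_0=0,\qquad a'=\int yf(y)g_0(y)\,dy\ne0 .
\]
In the first model, the pair of daughters has density $g_0(y_0)g_0(y_1)(1+\psi(y_0)\psi(y_1))$, and $s_k^i=3/4$. In the second, $g_0$ is replaced by $(1+f)g_0$, and $s_k^i=3/(4(1+f))$. The marginals are $g_0$ and $(1+f)g_0$. So $a=c=0$ in the first model and $a=c=a'$ in the second, while the three sub-densities agree. In both models $L$ is a translate of $\log(1+\psi\otimes\psi)$, which satisfies (\textbf{HD}) by Remark~\ref{remHD}. The other assumptions are clear.\epf

\pfof{Theorem~\ref{thsharp}(iii)} We hide the binary digits of $a$ and release them slowly. Choose $\gamma'$ with $4\alpha/(4\alpha+1)<\gamma'<\gamma$, and $\pi\in(1,2)$ with $\pi^\gamma>2^{\gamma'}$. Choose $\lambda<1$ and $R$ such that the selection $s=\lambda\mathbf 1_{[-R,R]}$ gives more than $\pi$ observed daughters on average, with a margin that is uniform in $a\in[0,1]$.

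Let $\epsilon_n=2^{-\lceil\gamma'n\rceil-n_0}$, with $n_0$ large, and let $a_n$ be $a$ rounded down to a multiple of $\epsilon_n$. Denote by $\dQ_a$ the law of the data when the mothers of generation $n$ use the intercept $a_n$ and the selection $s$. We build a model with the constant intercept $a$ that imitates $\dQ_a$.

Since $L$ is quadratic,
\[
\exp\big(L(y_0-a_n,y_1)-L(y_0-a,y_1)\big)=f_0(y_0)f_1(y_1),
\]
where $f_0$ and $f_1$ are $1+O(\epsilon_n)$ on $[-R,R]$. Call $k\in\dG_n^*$ \emph{crowded} if another observed cell of her generation has a value within $\epsilon_n^{1/(2\alpha)}$ of $X_k$. For a crowded mother put $\phi_0=\phi_1=0$. For any other mother, take two fresh independent fair signs $\omega,\omega'$, which belong to the unobserved environment, and put
\[
\phi_0=\omega\,\frac{f_0-1}{\sqrt{\epsilon_n}}+\omega'\sqrt{\epsilon_n},\qquad\phi_1=\omega\sqrt{\epsilon_n}\,f_1+\omega'\,\frac{f_1-1}{\sqrt{\epsilon_n}} .
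\]
These functions are centered and $O(\sqrt{\epsilon_n})$ on $[-R,R]$, and $1+\dE[\phi_0(y_0)\phi_1(y_1)]=f_0(y_0)f_1(y_1)$. Define
\[
s_k^0(y)=s(y)\frac{g_0(y-a_n)}{g_0(y-a)}(1+\phi_0(y)),\qquad s_k^1(y)=s(y)(1+\phi_1(y)).
\]
For large $n_0$, these functions take values in $[0,1]$ and $\mu_k\ge\pi$. Two mothers whose values are within $\epsilon_n^{1/(2\alpha)}$ are both crowded, so they have the same selection. For any other two mothers, the left-hand side in (\textbf{HO}) is $O(\epsilon_n)$. Thus (\textbf{HO}) holds with exponent $\alpha$. Let $\dP_a$ be the law of the data in this model.

Average over the signs. Given the past data, a mother who is not crowded then has the same three sub-densities as under $\dQ_a$. For a crowded mother, the first two agree and the third is multiplied by $1+O(\epsilon_n)$. As $\lambda<1$, the likelihood ratio of her family is $1+O(\epsilon_n)$ on every observation pattern. It therefore contributes $O(\epsilon_n^2)$ to the Kullback--Leibler divergence.

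Under $\dQ_a$, the difference of two values in a generation has a bounded density. So the expected number of crowded mothers in generation $n$ is $O(4^n\epsilon_n^{1/(2\alpha)})$. The divergence of $\dQ_a$ from $\dP_a$ on the whole tree is thus at most
\[
C\sum_n4^n\epsilon_n^{2+1/(2\alpha)},
\]
which is finite by the choice of $\gamma'$. Hence $\dQ_a$ is absolutely continuous with respect to $\dP_a$.

Suppose that $\wh a_n$ had the stated property. By absolute continuity, it would also have it under each $\dQ_a$. The event $\cS_0=\{\liminf N_{n+1}/N_n\ge\pi\}$ has positive $\dQ_a$-probability, and on it we would have $|\wh a_n-a|=o(\epsilon_n)$, because $\pi^\gamma>2^{\gamma'}$.

Now draw $a$ uniformly in $[0,1)$, and then draw the data from $\dQ_a$. The data up to generation $n+1$ depend on $a$ only through $a_n$. Given these data and $a_n$, the parameter $a$ is uniform on an interval of length $\epsilon_n$. So for every $z>0$, the event $|\wh a_n-a|\le z\epsilon_n$ has probability at most $2z$. By Fatou's lemma, $\cS_0$ has probability at most $2z$ for every $z>0$, which is a contradiction.\epf

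\end{document}
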